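\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\bp{\mathbf{p}}
\def\Geo{\mathrm{Geo}}
\def\Var{\mathrm{Var}}
\def\Cheb{\mathsf{T}}

\begin{document}
\title{A Sharp Deletion Threshold for Missing Mass Estimation from Letter-Dependent Sticky Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chandra, Thangaraj and Rajaraman showed that the missing mass of an i.i.d.\ source can be estimated with mean squared error (MSE) of order $1/n$ from $n$ outputs of a geometric sticky channel. We determine how far this rate extends when the stickiness varies from letter to letter and copies can be lost. Each input $x$ is repeated a geometric number of times, with an unknown stickiness $\alpha_x$ in a known interval $[\alpha_0,\alpha_1]$. Each copy is then deleted with a known probability $\delta$. Fix $0\le\alpha_0<\alpha_1<1$ and $0\le\delta<1$. Over all finite alphabets, the minimax MSE for the missing mass of the input distribution is of order $1/n$ if $(1+\alpha_1)\delta<1$, of order $(\log n)/n$ if $(1+\alpha_1)\delta=1$, and of order $n^{-\gamma}$ if $(1+\alpha_1)\delta>1$. The exponent $\gamma\in(0,1)$ is an explicit ratio of elliptic integrals. The threshold does not depend on $\alpha_0$, so beyond it an arbitrarily small spread in stickiness rules out the rate $1/n$. For a Poisson repeat channel whose unknown letter-dependent means range over a nondegenerate interval, we show that no polynomial rate is attainable.
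\end{abstract}

\section{Introduction}
The missing mass of a sample is the total probability of the letters that the sample does not contain. It measures how much of a population is still undiscovered, and how much probability a distribution estimate should reserve for unseen letters. With $n$ independent and identically distributed (i.i.d.) samples, the Good--Turing estimator \cite{Good53} has mean squared error (MSE) $O(1/n)$ on every alphabet, and this order is optimal \cite{RTS17}.

Sequencers and storage devices seldom deliver i.i.d.\ samples. Chandra, Thangaraj and Rajaraman \cite{CTR22} considered a sticky channel, which repeats every input a geometric number of times. For a fixed, known stickiness they proved that a rescaled Good--Turing estimator still has MSE $O(1/n)$. They gave a lower bound of the same order and asked about other channels. Random duplications were studied in \cite{CT24}, and general mixing Markov chains in \cite{PMT24}. Skorski \cite{Sko26} has recently shown that the \emph{stationary} missing mass of a chain with mixing time at most $t$ can be estimated with MSE $O(t/n)$. These results suggest that sampling errors with short memory cost only a constant factor.

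We show where this stops being true. We add two features to the channel of \cite{CTR22}. The number of copies may depend on the letter, as it does when DNA is amplified with a sequence-dependent efficiency. Copies may also be lost, as they are when only part of the amplified pool is read. The target remains the missing mass of the input distribution. Either feature alone leaves the rate at $1/n$. Together they produce a sharp threshold in the deletion probability, beyond which the rate is polynomially slower. We find the minimax MSE up to constant factors below, at and above this threshold. We also give a lower bound for the Poisson repeat channel, which was used for support estimation in \cite{CMN21} with a mean common to all letters.

The closest methods come from the estimation of unseen classes, where heterogeneous detection rates are a known obstacle \cite{ML07}. Polyanskiy and Wu \cite{PW19}, following \cite{PSW17}, characterise the risk of estimating an affine functional of a mixing distribution by a $\chi^2$ modulus of continuity. Using complex analysis they evaluate it, within logarithmic factors, for the distinct elements and species problems, and they find a transition at sampling fraction $1/2$ in the former. Our Lemmas~\ref{lem:weights} and~\ref{lem:measure} form a primal--dual pair in their sense, for mixtures of geometric laws. To our knowledge this modulus has not been evaluated before. Their upper bound does not apply directly here, because the target is random, letters recur, and the boundaries between inputs are hidden. Measures on Chebyshev nodes that match moments are familiar from support estimation \cite{WY19}, and power laws governed by harmonic measure are familiar from analytic continuation \cite{DT19,Tre20}.

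\subsection{Preliminaries}
The law $\Geo(1-\alpha)$ gives probability $(1-\alpha)\alpha^{r-1}$ to $r\in\{1,2,\ldots\}$. Fix
\[
0\le\alpha_0<\alpha_1<1,\qquad 0\le\delta<1,
\]
all known to the estimator. Let $\bp=(p_x)$ be an unknown distribution on a finite alphabet $\cX$, and let $\alpha_x\in[\alpha_0,\alpha_1]$, $x\in\cX$, also be unknown. An infinite i.i.d.\ sequence from $\bp$ enters the channel. Independently for each input $x$, the channel makes a $\Geo(1-\alpha_x)$ number of copies and deletes each copy independently with probability $\delta$. We observe the first $n$ surviving symbols $X^n=(X_1,\ldots,X_n)$, in order. As in \cite{CTR22}, the number of inputs consumed is not observed.

Let $N_x(X^n)$ be the number of occurrences of $x$, and let $I(\cdot)$ denote an indicator. The missing mass and its minimax risk are
\[
M_0\triangleq\sum_{x\in\cX}p_x\,I(N_x(X^n)=0),\qquad
R_n^*\triangleq\inf_{\widehat M}\ \sup_{\cX,\,\bp,\,(\alpha_x)}E\big[(\widehat M(X^n)-M_0)^2\big].
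\]
Throughout, $n$ is sufficiently large and logarithms are natural. The symbols $c$ and $C$ denote positive constants that depend only on the fixed channel parameters and may change from line to line.

\subsection{Markovian structure of the output}
For a stickiness $\alpha$, put
\[
u=u(\alpha)\triangleq\frac{(1-\delta)\alpha}{1-\delta\alpha},\qquad
h(u)\triangleq\frac{1-\delta}{1-\delta+\delta u}=1-\delta\alpha .
\]
The number of surviving copies of one input has generating function
\[
\frac{(1-\alpha)(\delta+(1-\delta)z)}{1-\alpha(\delta+(1-\delta)z)}
=1-\frac{1-\delta}{h(u)}\cdot\frac{1-z}{1-uz}.
\]
Hence its law is given by
\begin{equation}
P_u(r)=\frac{1-\delta}{h(u)}\,(1-u)u^{r-1},\qquad r\ge1, \label{eq:law}
\end{equation}
with the remaining probability at $r=0$. Write $u_x=u(\alpha_x)$ and $h_x=h(u_x)\in[1-\delta,1]$. The parameters $u_x$ range over the interval $J\triangleq[u_0,u_1]$ with endpoints $u_0=u(\alpha_0)$ and $u_1=u(\alpha_1)$.

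Call the surviving copies of an input a \emph{block}, provided that there is at least one. By \eqref{eq:law}, the letters and lengths $(Z_i,S_i)$ of the blocks are i.i.d. The letter $Z_i$ has law $q_x\propto p_x/h_x$, and $S_i\sim\Geo(1-u_x)$ given $Z_i=x$. Conversely,
\begin{equation}
p_x=q_xh_x/H,\qquad H\triangleq\sum_x q_xh_x\in[1-\delta,1]. \label{eq:pq}
\end{equation}
The output is a Markov chain with $X_1\sim q$ and
\begin{equation}
\Pr(X_{i+1}=y\mid X_i=x)=u_xI(y=x)+(1-u_x)q_y. \label{eq:chain}
\end{equation}
Its mixing time is bounded by a constant, so its stationary missing mass can be estimated with MSE $O(1/n)$ by \cite{Sko26}. The difficulty comes from the weights $h_x$ in \eqref{eq:pq}. For a letter seen in only one block, $h_x$ has to be inferred from a single block length.

Two numbers govern this inference:
\[
s\triangleq\sqrt{u_1},\qquad \sigma\triangleq(1-\delta)/\delta ,
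\]
where $\sigma=\infty$ if $\delta=0$. For $\delta>0$ we have $h(u)=\sigma/(\sigma+u)$, with a pole at $-\sigma$, and
\begin{equation}
\sigma^2-s^2=\frac{1-\delta}{\delta^2(1-\delta\alpha_1)}\,\big(1-(1+\alpha_1)\delta\big). \label{eq:threshold}
\end{equation}

\subsection{An estimator for $M_0$}
It is natural to give a block of length $r$ a weight $g(r)$ whose mean under $\Geo(1-u)$ is $h(u)$. Comparing power series yields $g(r)=(1-\delta)\big(1-(-1/\sigma)^r\big)$, an alternating weight of Good--Toulmin type \cite{GT56}. Its variance at $u=u_1$ is finite exactly when $\sigma>s$. We use instead a truncated weight $g$, constructed in Lemma~\ref{lem:weights}, which trades bias for variance when $\sigma\le s$.

We observe \emph{runs}, that is, maximal constant stretches. Adjacent blocks with the same letter merge into one run. This seldom happens to rare letters, but frequent letters need separate treatment. A run of a finite sequence is \emph{complete} if it is not the last run. Let
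\[
\mu\triangleq E[S_1],\qquad D\triangleq H/\mu\in[d,1],\qquad d\triangleq(1-\delta)(1-u_1).
\]
We estimate $DM_0$ and $D$ separately and take the ratio. Put $n'=\lfloor n/3\rfloor$.

\begin{enumerate}
\item Let $\widehat A$ be $1/n$ times the sum of $g(\text{length})$ over the complete runs of $X^n$ whose letter occurs in no other run of $X^n$.
\item Let $\cB$ be the set of letters that occur at most $\sqrt n$ times among the \emph{last} $n'$ symbols. It contains every missing letter, and at most $\sqrt n$ letters lie outside it.
\item Now use the \emph{first} $n'$ symbols $X^{n'}$. Let $V$ be the number of their complete runs with a letter in $\cB$, and let $\Sigma$ be the sum of $g(\text{length})$ over these runs. Let $V'$ of these runs be followed by a letter of $\cB$, and let $V_x$ of them be followed by $x\notin\cB$. Put $\widehat\epsilon=V'/V$. Let $\widehat D$ be the point of $[d,1]$ closest to
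\begin{equation}
\frac1{n'}\Big(\Sigma+\sum_{x\notin\cB}\psi\big(V_x/\widehat\epsilon,\ N_x(X^{n'})\big)\Big), \label{eq:Dhat}
\end{equation}
and set $\widehat D=1$ if $V'=0$. Here
\[
\psi(k,N)\triangleq
\begin{cases}
k\,h(1-k/N), & 0\le k<N,\\
(k-\delta N)/(1-\delta), & k\ge N\ge0.
\end{cases}
\]
\item Let $\widehat M_0$ be the point of $[0,1]$ closest to $\widehat A/\widehat D$.
\end{enumerate}
In Step 3, $\widehat\epsilon$ estimates $q(\cB)$, and $V_x/\widehat\epsilon$ estimates the hidden number of blocks of $x$. If a letter has $k$ blocks and $N$ occurrences, then $1-k/N$ estimates its parameter $u_x$.

\section{Results}
For $\sigma\le s$, define
\begin{equation}
\gamma\triangleq\frac{\displaystyle\int_{-\sigma}^{u_0}Q(v)^{-1/2}\,dv}{\displaystyle\int_{-s}^{u_0}Q(v)^{-1/2}\,dv},
\qquad Q(v)\triangleq(u_0-v)(u_1-v)(1-v)(u_1-u_0v). \label{eq:gamma}
\end{equation}
Then $0<\gamma<1$ if $\sigma<s$, and $\gamma=1$ if $\sigma=s$. Define $\Delta_n>0$ by
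\[
\Delta_n^2\triangleq
\begin{cases}
1/n, & (1+\alpha_1)\delta<1,\\
(\log n)/n, & (1+\alpha_1)\delta=1,\\
n^{-\gamma}, & (1+\alpha_1)\delta>1.
\end{cases}
\]
By \eqref{eq:threshold}, the three cases are $\sigma>s$, $\sigma=s$ and $\sigma<s$. The first two theorems show that $R_n^*$ is of order $\Delta_n^2$.

\begin{theorem}\label{thm:upper}
Fix $0\le\alpha_0<\alpha_1<1$ and $0\le\delta<1$. For all large $n$, every finite alphabet, every $\bp$ and all $\alpha_x\in[\alpha_0,\alpha_1]$,
\[
E\big[(\widehat M_0-M_0)^2\big]\le C\Delta_n^2 .
\]
\end{theorem}
\begin{proof} Section~\ref{sec:upper}. \end{proof}

\begin{theorem}\label{thm:lower}
Fix $0\le\alpha_0<\alpha_1<1$ and $0\le\delta<1$. For all large $n$,
\[
R_n^*\ge c\Delta_n^2 .
\]
The bound holds on a known alphabet of $n^3+1$ letters, even for estimators that are shown the block boundaries.
\end{theorem}
\begin{proof} Section~\ref{sec:lower}. \end{proof}

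Both features of the channel are needed for a slow rate. If $\delta=0$, Theorem~\ref{thm:upper} gives $O(1/n)$. If all letters share one known stickiness $\alpha$, then $q=\bp$, and \eqref{eq:chain} is the channel of \cite{CTR22} with stickiness $u(\alpha)$. Their $O(1/n)$ bound then holds for every $\delta<1$. When $(1+\alpha)\delta>1$, Theorem~\ref{thm:lower} shows that it fails once the stickiness may vary over any interval $[\alpha_0,\alpha]$, however short.

The loss can be large. For a fixed interval, substituting $v=(1-\delta)y$ in \eqref{eq:gamma} shows that $\gamma$ tends to $0$ like $1/\log\frac1{1-\delta}$ as $\delta\to1$. For fixed $\delta>1/2$, $\alpha_0=0$ and $\alpha_1\to1$, we have $Q(v)\to-v(1-v)^2$, and so
\[
\gamma\to\frac4\pi\arctan\sqrt\sigma=\frac4\pi\arccos\sqrt\delta .
\]
For example, if three quarters of the copies are lost and the $\alpha_x$ are unrestricted in $[0,1)$, then the minimax MSE is at least $n^{-2/3-o(1)}$.

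The existence of a region with rate $1/n$ depends on the repetition law. In the Poisson repeat channel, an input $x$ yields a Poisson$(\eta_x)$ number of copies, and is therefore lost with probability $e^{-\eta_x}$. Let $R_n^{\mathrm{Poi}}$ be the minimax risk over all finite alphabets when the $\eta_x$ are unknown points of $[\eta_0,\eta_1]$.

\begin{theorem}\label{thm:poisson}
Fix $0<\eta_0<\eta_1<\infty$, and let $\varrho=(\sqrt{\eta_1}+\sqrt{\eta_0})/(\sqrt{\eta_1}-\sqrt{\eta_0})$. As $n\to\infty$,
\[
R_n^{\mathrm{Poi}}\ge\exp\Big(-(2\log\varrho+o(1))\frac{\log n}{\log\log n}\Big)=n^{-o(1)} .
\]
\end{theorem}
\begin{proof} Section~\ref{sec:poisson}. \end{proof}

Thus no polynomial rate is possible for this channel, however rare the deletions and however short the interval. The following sections prove the three theorems, and the Appendix proves the lemmas.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
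For a function $F$ on the circle $|u|=s$, let
\[
\|F\|^2\triangleq\frac1{2\pi}\int_0^{2\pi}|F(se^{i\phi})|^2\,d\phi .
\]
Both the upper and the lower bound use functions that behave like Chebyshev polynomials of $J$ relative to this circle.

\begin{lemma}\label{lem:cheb}
There are $\ell>0$ and $s'>s$ with the following property. For every $k\ge1$ there is a function $\tau_k$, analytic near the disc $|u|\le s'$ and real on the real axis, such that:
\begin{enumerate}
\item[(a)] $|\tau_k|\le1$ on $J$. The zeros of $\tau_k$ in $|u|\le s'$ are $k$ points $v_1,\ldots,v_k$ of $J$, and $|\tau_k'(v_j)|\ge ck$.
\item[(b)] $|\tau_k|\le\cosh k\ell$ on $|u|=s$, and $|\tau_k|\ge\sinh k\ell$ on $s\le|u|\le s'$.
\item[(c)] If $\sigma\le s$, then $|\tau_k(-\sigma)|=\cosh\gamma k\ell$.
\item[(d)] If $\sigma=s$, then $|\tau_k'(-s)|\ge cke^{k\ell}$ and $\|h\cdot(\tau_k-\tau_k(-s))\|\le C\sqrt k\,e^{k\ell}$.
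\end{enumerate}
\end{lemma}
\begin{proof} Appendix, Section~\ref{app:cheb}. \end{proof}

The next lemma supplies the weight $g$. It allows a small shift in the parameter, which will account for merged blocks. Let $a\triangleq16/(1-u_1)$.

\begin{lemma}\label{lem:weights}
There is a real function $g$ on $\{1,2,\ldots\}$, depending only on $n,\alpha_0,\alpha_1,\delta$ and vanishing for $r>\sqrt n$, with the following property. If $u\in J$, $u\le u'\le u+a/\sqrt n$ and $\Lambda\sim\Geo(1-u')$, then
\[
|E[g(\Lambda)]-h(u)|\le C\Delta_n,\qquad E[g(\Lambda)^2]\le Cn\Delta_n^2 .
\]
\end{lemma}
\begin{proof} Appendix, Section~\ref{app:weights}. \end{proof}

Let $\cL\triangleq\{x:q_x\le a/\sqrt n\}$, and let $\cG$ be the event $\cB\subseteq\cL$.

\begin{lemma}\label{lem:errors}
We have $\Pr(\cG^c)\le C/n$, and
\begin{align}
E\big[(\widehat A-DM_0)^2I(\cG)\big]&\le C\Delta_n^2, \label{eq:num}\\
E\big[M_0^2(\widehat D-D)^2\big]&\le C\Delta_n^2. \label{eq:den}
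\end{align}
\end{lemma}
\begin{proof} Appendix, Section~\ref{app:errors}. \end{proof}

The factor $M_0^2$ in \eqref{eq:den} matters, because $D$ need not be identifiable when two letters carry all the probability. Since $\widehat D\ge d$ and $M_0\in[0,1]$,
\[
|\widehat M_0-M_0|\le\frac1d\Big(|\widehat A-DM_0|+M_0|\widehat D-D|\Big).
\]
Apply this on $\cG$, and bound the error by $1$ on $\cG^c$. Lemma~\ref{lem:errors} then gives Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Le Cam lower bound for letter-dependent channels}
As in \cite{RTS17,CTR22}, we take one frequent letter and many very rare ones, so that the random target is nearly constant. We then hide the difference between two hypotheses in the repetition laws of the rare letters. This is an instance of the method of two fuzzy hypotheses \cite[Sec.~2.7.4]{Tsy09}.

Let $\{P_\theta:\theta\in\Theta\}$ be any family of laws on $\{0,1,2,\ldots\}$ with bounded means. Suppose that an input $x$ yields a number of output copies with law $P_{\theta_x}$, where $\theta_x\in\Theta$ is unknown. Fix $\theta_*$ such that $P_*\triangleq P_{\theta_*}$ is positive at every $r\ge1$.

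\begin{lemma}\label{lem:lecam}
Fix $b\ge1$. Let $\nu$ be a finitely supported signed measure on $\Theta$, of total variation at most $b$, such that $|\nu(\Theta)|\ge1/n$ and
\begin{equation}
\sum_{r\ge1}\frac1{P_*(r)}\Big(\int P_\theta(r)\,d\nu(\theta)\Big)^2\le\frac bn . \label{eq:chi}
\end{equation}
For large $n$, the minimax MSE for $M_0$ on an alphabet of $n^3+1$ letters is then at least $c\,\nu(\Theta)^2$, even if the block boundaries are revealed. The constant $c$ and the required size of $n$ depend only on $b$, $\theta_*$ and the family.
\end{lemma}
\begin{proof} Appendix, Section~\ref{app:lecam}. \end{proof}

\subsection{The two hypotheses}
Write $\lambda(F)=\int F\,d\lambda$.

\begin{lemma}\label{lem:measure}
There is a finitely supported signed measure $\lambda$ on $J$, of total variation at most $C$, such that $|\lambda(h)|\ge c\Delta_n$ and
\begin{equation}
|\lambda(F)|\le Cn^{-1/2}\|F\|\qquad\text{for every polynomial }F. \label{eq:dual}
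\end{equation}
\end{lemma}
\begin{proof} Appendix, Section~\ref{app:measure}. \end{proof}

We apply Lemma~\ref{lem:lecam} to the family \eqref{eq:law}, with $\Theta=J$, $\theta_*=u_1$ and $d\nu=h\,d\lambda$. The total variation of $\nu$ is bounded, and $|\nu(J)|=|\lambda(h)|\ge c\Delta_n$. To check \eqref{eq:chi}, let
\[
c_r\triangleq\int P_u(r)\,d\nu(u)=(1-\delta)\,\lambda\big((1-u)u^{r-1}\big),\qquad
\Xi_m\triangleq\sum_{r=1}^m c_r^2\,u_1^{1-r}.
\]
Take $F(u)=(1-u)\sum_{r\le m}c_r(u/u_1)^{r-1}$. Then $(1-\delta)\lambda(F)=\Xi_m$, and Parseval's identity gives $\|F\|\le2\sqrt{\Xi_m}$. By \eqref{eq:dual}, $\Xi_m\le C/n$ for every $m$. Since $P_*(r)\ge cu_1^{r-1}$, condition \eqref{eq:chi} follows. This proves Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:poisson}}\label{sec:poisson}
Let $k$ be the least integer with $\sum_{r\ge k}\eta_1^r/r!\le1/n$. By Stirling's formula, $k\sim\log n/\log\log n$. Let $\Cheb_k$ be the Chebyshev polynomial of degree $k$, and put
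\[
t(\eta)\triangleq\Cheb_k\Big(\frac{2\eta-\eta_0-\eta_1}{\eta_1-\eta_0}\Big).
\]
Its $k$ zeros $v_j$ lie in $[\eta_0,\eta_1]$ and satisfy $|t'(v_j)|\ge ck$. Also $|t(0)|\le\varrho^k$. Let $\lambda$ put mass $1/t'(v_j)$ at $v_j$, so that its total variation is bounded. Integrating $\eta^{r-1}/t(\eta)$ over a large circle gives
\[
\lambda(\eta^{-1})=-1/t(0),\qquad \lambda(\eta^{r-1})=0\quad(1\le r\le k-1).
\]

Let $P_\eta$ be the Poisson law, $\theta_*=\eta_1$ and $d\nu=\eta^{-1}e^\eta\,d\lambda$. Then
\[
c_r\triangleq\int P_\eta(r)\,d\nu=\lambda(\eta^{r-1})/r!\qquad(r\ge0).
\]
So $c_r=0$ for $1\le r<k$, and $|c_r|\le C\eta_1^r/r!$ for $r\ge k$. It follows that
\[
\sum_{r\ge1}\frac{c_r^2}{P_*(r)}\le\frac Cn,\qquad
|\nu([\eta_0,\eta_1])|=\Big|\sum_{r\ge0}c_r\Big|\ge\varrho^{-k}-\frac Cn .
\]
Since $\varrho^{-k}=n^{-o(1)}$, Lemma~\ref{lem:lecam} gives $R_n^{\mathrm{Poi}}\ge c\varrho^{-2k}$, which proves the theorem.

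\section{Conclusion and Future Directions}
For geometric repetitions with stickiness ranging over $[\alpha_0,\alpha_1]$ and a known deletion probability $\delta$, the rate $1/n$ of \cite{CTR22} survives exactly when $(1+\alpha_1)\delta<1$. At equality it loses one logarithm. Beyond the threshold the exponent is given by \eqref{eq:gamma}, although the output is still a rapidly mixing Markov chain.

Our constants are not uniform in the channel parameters, and we have not studied the case in which $\alpha_1$ or $\delta$ varies with $n$. The lower bounds use $n^3+1$ letters, and it would be useful to know the exact rate on alphabets of size $O(n)$. For the Poisson repeat channel we have proved only a lower bound. One may also ask how much it helps to know the number of inputs, which reveals the total number of lost inputs but not their letters.

\appendix

\subsection{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}
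We use the classical conformal map from a disc to an ellipse; see \cite{Neh52}. Since $0\le u_0<u_1<s$, the domain $\{|u|<s\}\setminus J$ is doubly connected. Let $\Psi$ map it conformally onto an annulus $1<|z|<e^\ell$, with $J$ corresponding to the inner circle. Such a map is unique up to rotation. We may therefore assume that it commutes with conjugation and is negative on $(-s,u_0)$.

The function $\chi=(\Psi+1/\Psi)/2$ maps the domain conformally onto the interior of the ellipse $\{\cosh(\ell+i\phi):\phi\in\mathbb R\}$, slit along $[-1,1]$. Its imaginary part tends to $0$ at $J$. By the reflection principle it extends across $J$, and the endpoints are removable because $\chi$ is bounded. The extension maps the disc conformally onto the interior of the ellipse, and $J$ onto $[-1,1]$. Both boundaries are analytic curves, so $\chi$ remains analytic and one-to-one near a larger disc $|u|\le s'$. There $|\chi'|$ is bounded above and below.

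Set $\tau_k=\Cheb_k\circ\chi$, and recall that
\begin{equation}
\Cheb_k(\cosh z)=\cosh kz,\qquad \Cheb_k'(\cosh z)=k\,\frac{\sinh kz}{\sinh z}. \label{eq:chebid}
\end{equation}
The zeros of $\Cheb_k$ lie in $[-1,1]$, and $|\Cheb_k'|\ge k$ at each of them. This gives (a). Points with $s\le|u|\le s'$ are mapped onto or outside the ellipse, so \eqref{eq:chebid} gives (b).

For (c), note that the only zeros of $Q$ in $|v|\le s$ are $u_0$ and $u_1$. So $Q^{-1/2}$ has a single-valued branch on $\{|v|\le s\}\setminus J$ that is positive on $[-s,u_0)$. In the interior of $J$ we have $Q<0$. On $|v|=s$ we have $v\bar v=u_1$, and hence
\[
Q(v)=v^2\,|v-u_0|^2\,|v-u_1|^2/u_1 .
\]
The form $Q^{-1/2}dv$ is therefore purely imaginary along both sides of $J$ and along the circle. Consequently $U(u)\triangleq\mathrm{Re}\int_u^{u_0}Q^{-1/2}dv$ is single-valued and harmonic, vanishes on $J$, and is constant on the circle. The same holds for $\log|\Psi|$, so the two are proportional by the maximum principle. Thus
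\[
\log|\Psi(-\sigma)|=\ell\,U(-\sigma)/U(-s)=\gamma\ell ,
\]
and $\chi(-\sigma)=-\cosh\gamma\ell$. Now \eqref{eq:chebid} gives (c).

The first claim of (d) also follows from \eqref{eq:chebid}, as does the bound $|\tau_k'|\le Cke^{k\ell}$ on $|u|=s$. On this circle we therefore have
\[
|\tau_k(u)-\tau_k(-s)|\le Ce^{k\ell}\min\{1,k|u+s|\}.
\]
If $\sigma=s$, then $|h(u)|=s/|u+s|$. The integral of $\min\{k,|u+s|^{-1}\}^2$ over the circle is at most $Ck$, which proves the second claim.

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Let $k=\lfloor(\log n)/(2\ell)\rfloor$, so that $c\sqrt n\le e^{k\ell}\le\sqrt n$. Define
\[
F\triangleq h\quad\text{if }\sigma>s,\qquad
F\triangleq h\cdot\Big(1-\frac{\tau_k}{\tau_k(-\sigma)}\Big)\quad\text{if }\sigma\le s .
\]
In the second case the pole of $h$ is cancelled. So $F$ is always analytic near $|u|\le s$. We claim that
\begin{equation}
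\sup_J|F-h|\le C\Delta_n,\qquad\|F\|\le C\sqrt n\,\Delta_n . \label{eq:F}
\end{equation}
This is clear for $\sigma>s$. For $\sigma\le s$, Lemma~\ref{lem:cheb}(a),(c) gives $\sup_J|F-h|\le Cn^{-\gamma/2}$. If $\sigma<s$, parts (b) and (c) give $\|F\|\le Cn^{(1-\gamma)/2}$. If $\sigma=s$, parts (c) and (d) give $\|F\|\le C\sqrt k$. This proves \eqref{eq:F}.

Expand $F(u)/(1-u)=\sum_{r\ge1}g_ru^{r-1}$. The coefficients are real. Since $s<1$, Parseval's identity gives
\begin{equation}
\sum_{r\ge1}g_r^2\,u_1^{r-1}\le Cn\Delta_n^2 . \label{eq:parseval}
\end{equation}
Let $L=\lceil\log n/\log(1/u_1)\rceil$, which is at most $\sqrt n$ for large $n$. Put $g(r)=g_rI(r\le L)$ and $f(u)=(1-u)\sum_rg(r)u^{r-1}$, so that $E[g(\Lambda)]=f(u')$.

By Cauchy--Schwarz and \eqref{eq:parseval}, on $J$ we have
\[
|f-F|\le C\sqrt n\,\Delta_nu_1^{L/2}\le C\Delta_n .
\]
In the same way, $|f|\le C\sqrt n\,\Delta_n$ on the disc $|u|\le(u_1+s)/2$. Cauchy's estimate then gives $|f'|\le C\sqrt n\,\Delta_n$ on $[0,u_1+a/\sqrt n]$. Hence $|f(u')-f(u)|\le C\Delta_n$, and \eqref{eq:F} yields the bound on the mean. For $r\le L$ we have $(u')^{r-1}\le(1+C/\sqrt n)^Lu_1^{r-1}\le Cu_1^{r-1}$. So \eqref{eq:parseval} yields the bound on the second moment.

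\subsection{Proof of Lemma~\ref{lem:errors}}\label{app:errors}
Write $Y=O_2(y)$ if $E[Y^2]\le Cy^2$. We say that this holds on an event if it holds after $Y$ is multiplied by the indicator of that event. We use the Bernstein and Efron--Stein inequalities \cite{BLM13} and Doob's $L^2$ maximal inequality.

\subsubsection{Preliminary estimates}
At most $\sqrt n$ letters lie outside $\cL$. By \eqref{eq:chain}, each output equals $x$ with conditional probability at least $(1-u_1)q_x$, whatever the past. For $x\notin\cL$, the count of $x$ among the last $n'$ symbols therefore dominates a binomial variable with mean at least $4\sqrt n$. The Chernoff bound gives $\Pr(\cG^c)\le\sqrt n\,e^{-c\sqrt n}\le C/n$.

If $q$ is a point mass, then $M_0=\widehat A=0$, and \eqref{eq:num} and \eqref{eq:den} are trivial. Assume from now on that it is not.

\emph{Number of blocks.} For $t\in\{n,n'\}$, let $T\le t$ be the number of blocks that begin within $X^t$, and let $m=\lceil t/\mu\rceil$. Then $cn\le m\le n$. Since $\Pr(S_i>r)\le u_1^r$, Bernstein's inequality for the sums $S_1+\cdots+S_j$, $j\le n$, gives
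\begin{equation}
\Pr(|T-m|\ge y)\le Ce^{-cy^2/n}\qquad(y\ge0). \label{eq:T}
\end{equation}
In particular $T-m=O_2(\sqrt n)$. We also have $S_1+\cdots+S_m-t=O_2(\sqrt n)$.

\emph{Merged blocks.} For a fixed set $\cA\subseteq\cL$, let $\Gamma(\cA)$ count the indices $i<n$ with $Z_i=Z_{i+1}\in\cA$. Its mean is at most $a\,q(\cA)\sqrt n$. It is a sum of $1$-dependent indicators, so its variance is at most three times its mean. Thus
\begin{equation}
\Gamma(\cA)=O_2\big(1+q(\cA)\sqrt n\big). \label{eq:merge}
\end{equation}

\emph{Run lengths.} Let $W_j$ and $\Lambda_j$ be the letter and the length of the $j$-th run of the infinite output. By \eqref{eq:chain}, given the sequence $W=(W_j)$, the lengths are independent. A run of the letter $x$ has length $\Geo(1-u_x')$, where $u_x'=u_x+(1-u_x)q_x$. Put
\[
\xi_j\triangleq I(W_j\in\cL)\,\big(g(\Lambda_j)-h_{W_j}\big).
\]
By Lemma~\ref{lem:weights}, given $W$, each $\xi_j$ has mean at most $C\Delta_n$ in absolute value and variance at most $Cn\Delta_n^2$. Let $j_1,j_2,\ldots$ be a list of at most $n$ distinct indices determined by $W$. Doob's inequality, applied conditionally on $W$, gives
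\begin{equation}
\max_k\Big|\sum_{i\le k}\xi_{j_i}\Big|=O_2(n\Delta_n). \label{eq:doob}
\end{equation}

\subsubsection{Proof of \eqref{eq:num}}
Take $t=n$. Let $\mathcal S$ be the set of runs summed in $\widehat A$. If such a run has a nonzero weight, its letter occurs at most $\sqrt n$ times in $X^n$ and so lies in $\cB$. Hence, on $\cG$,
\begin{equation}
n\widehat A=\sum_{j\in\mathcal S}I(W_j\in\cL)\,h_{W_j}+\sum_{j\in\mathcal S}\xi_j . \label{eq:Asplit}
\end{equation}

Attach to each letter the variable $\xi_j$ of its first run. The last sum in \eqref{eq:Asplit} equals the total over letters whose first run is complete in $X^n$, minus the total over letters whose second run begins within $X^n$. The first total is an initial partial sum when the letters are listed in order of their first runs. The second is an initial partial sum when they are listed in order of their second runs. Both lists are determined by $W$, and only their first $n$ entries matter. By \eqref{eq:doob}, the last sum is $O_2(n\Delta_n)$.

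Next define
\[
G_k\triangleq\sum_xh_x\,I(x\text{ occurs exactly once in }Z_1,\ldots,Z_k),\qquad
A_k\triangleq\sum_xq_xh_x\,I(x\notin\{Z_1,\ldots,Z_k\}).
\]
By \eqref{eq:pq}, $DM_0=A_T/\mu$. The first sum in \eqref{eq:Asplit} differs from $G_T$ only through merged blocks, letters outside $\cL$ and the last run. The difference is at most $\Gamma(\cL)+\sqrt n+1$. Also $|G_T-G_m|\le|T-m|$. Therefore $n\widehat A=G_m+O_2(n\Delta_n)$ on $\cG$.

The usual Good--Turing calculation applies to the fixed number $m$ of blocks. First,
\[
0\le E[G_m-mA_m]=m\sum_xh_xq_x^2(1-q_x)^{m-1}\le1 .
\]
Changing one letter changes $G_m$ by at most $2$, so $\Var(G_m)\le Cm$. The indicators in $A_m$ have nonpositive covariances, so $\Var(A_m)\le\sum_xq_x^2(1-q_x)^m\le1/m$. Hence $G_m=mA_m+O_2(\sqrt n)$.

It remains to replace $A_m$ by $A_T$. The increments $a_i=A_{i-1}-A_i\ge0$ satisfy
\[
E[a_i^4]\le\sum_xq_x^5(1-q_x)^{i-1}\le C/i^4 .
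\]
Moreover $|A_T-A_m|\le\sum_{i=1}^na_i\,I(|T-m|\ge|i-m|)$. By Minkowski's inequality, Cauchy--Schwarz and \eqref{eq:T},
\[
\big(E[(A_T-A_m)^2]\big)^{1/2}\le\sum_{i=1}^n\frac Ci\,e^{-c(i-m)^2/n}\le\frac C{\sqrt n},
\]
where the last step uses $m\ge cn$. Since $|m-n/\mu|\le1$, we obtain $\widehat A=A_T/\mu+O_2(\Delta_n)$ on $\cG$. This is \eqref{eq:num}.

\subsubsection{Proof of \eqref{eq:den}}
Let $\epsilon=q(\cB)$. All missing letters lie in $\cB$, so $M_0\le\epsilon/(1-\delta)$. It suffices to bound the mean of $\epsilon^2(\widehat D-D)^2$. This quantity lies in $[0,1]$ and depends only on the first and the last $n'$ symbols.

Every row of the transition matrix \eqref{eq:chain} dominates $(1-u_1)q$, and the two segments are at least $n'$ steps apart. Their joint law is therefore within total variation distance $u_1^{n'}$ of the product of their laws. At the additive cost $u_1^{n'}+\Pr(\cG^c)$, we may thus treat $\cB$ as a fixed subset of $\cL$ with $|\cX\setminus\cB|\le\sqrt n$. If $\epsilon\sqrt n<1$, the required bound is immediate. Otherwise put $\zeta=1/(\epsilon\sqrt n)\le1$. We shall show that
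\begin{equation}
\widehat D-D=O_2(\Delta_n+\zeta), \label{eq:goal}
\end{equation}
which implies \eqref{eq:den}. Take $t=n'$.

\emph{Letters in $\cB$.} The number of blocks with a letter in $\cB$ among the first $T$ exceeds $V$ by at most $\Gamma(\cB)+1$. Apply \eqref{eq:doob} to the runs with a letter in $\cB$, then pass from runs to blocks by \eqref{eq:merge}, and from $T$ to $m$ by \eqref{eq:T}. This gives
\begin{equation}
\Sigma=m\sum_{x\in\cB}q_xh_x+O_2(n\Delta_n),\qquad V=m\epsilon+O_2(\sqrt n). \label{eq:light}
\end{equation}

\emph{The estimate of $\epsilon$.} The count $V'$ differs from $\sum_{i<T}I(Z_i,Z_{i+1}\in\cB)$ by at most $\Gamma(\cB)=O_2(\epsilon\sqrt n)$. The summands have mean $\epsilon^2$ and variance at most $\epsilon^2$. Those with even $i$ are independent, and so are those with odd $i$. Doob's inequality for these two sums, with \eqref{eq:T}, gives $V'=m\epsilon^2+O_2(\epsilon\sqrt n)$. Thus
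\[
\frac V{m\epsilon}=1+O_2(\zeta),\qquad\frac{V'}{m\epsilon^2}=1+O_2(\zeta).
\]
Let $\cE$ be the event that both ratios lie in $[1/2,3/2]$. Then $\Pr(\cE^c)\le C\zeta^2$, and $|\widehat D-D|\le1$, so \eqref{eq:goal} holds on $\cE^c$. On $\cE$,
\begin{equation}
\sum_{x\notin\cB}\Big|\frac{V_x}{\widehat\epsilon}-\frac{V_x}\epsilon\Big|
\le\frac V\epsilon\,\Big|\frac\epsilon{\widehat\epsilon}-1\Big|=O_2(n\zeta). \label{eq:eps}
\end{equation}

\emph{Letters outside $\cB$.} For $N>0$, the gradient of $\psi$ is
\[
\nabla\psi(k,N)=\frac{1-\delta}{(1-\delta y)^2}\,\big(1,\,-\delta y^2\big),\qquad y=\min\{k/N,1\}.
\]
So $\psi$ is Lipschitz on the closed quadrant, and for $l>0$ its gradient is $(C/l)$-Lipschitz on $\{N\ge l/2\}$. For $z_0=(k,l)$ and every $z$ in the quadrant, it follows that
\begin{equation}
|\psi(z)-\psi(z_0)-\nabla\psi(z_0)\cdot(z-z_0)|\le C|z-z_0|^2/l . \label{eq:taylor}
\end{equation}
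Indeed, this is Taylor's theorem if the second coordinate of $z$ is at least $l/2$. Otherwise $|z-z_0|\ge l/2$, and the Lipschitz bound suffices.

For $x\notin\cB$ we have $V_x=\sum_{i<T}I(Z_i\in\cB,\,Z_{i+1}=x)$. Define
\[
\widetilde V_x\triangleq\sum_{i<m}I(Z_i\in\cB,\,Z_{i+1}=x),\qquad
\widetilde N_x\triangleq\sum_{i\le m}S_i\,I(Z_i=x),\qquad
Y\triangleq\sum_{x\notin\cB}\psi(\widetilde V_x/\epsilon,\widetilde N_x).
\]
Then
\[
\sum_{x\notin\cB}|V_x-\widetilde V_x|\le|T-m|,\qquad
\sum_{x\notin\cB}|N_x(X^{n'})-\widetilde N_x|\le|S_1+\cdots+S_m-n'| .
\]
By \eqref{eq:eps} and the Lipschitz property, the sum over $x\notin\cB$ in \eqref{eq:Dhat} equals $Y+O_2(n\zeta)$ on $\cE$.

Replacing block $i$ by an independent copy, of length $S_i'$, changes $Y$ by at most $C(1/\epsilon+S_i+S_i')$. The Efron--Stein inequality gives $\Var(Y)\le Cn/\epsilon^2=C(n\zeta)^2$.

To find the mean of $Y$, discard the letters with $q_x=0$, which contribute nothing. Apply \eqref{eq:taylor} with
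\[
z=(\widetilde V_x/\epsilon,\ \widetilde N_x),\qquad z_0=\big(mq_x,\ mq_x/(1-u_x)\big).
\]
Here $\psi(z_0)=mq_xh_x$ and $E[z-z_0]=(-q_x,0)$. Since $\Var(\widetilde V_x)\le3m\epsilon q_x$ and $\Var(\widetilde N_x)\le Cmq_x$, we also have $E|z-z_0|^2\le Cmq_x/\epsilon$. Hence $|E[\psi(z)]-mq_xh_x|\le C/\epsilon$. Summing over at most $\sqrt n$ letters gives
\[
Y=m\sum_{x\notin\cB}q_xh_x+O_2(n\zeta).
\]
Together with \eqref{eq:light}, this shows that \eqref{eq:Dhat} equals $mH/n'+O_2(\Delta_n+\zeta)$ on $\cE$. Finally, $|mH/n'-D|\le1/n'$, and projection onto $[d,1]$ cannot increase the distance to $D$. This proves \eqref{eq:goal}.

\subsection{Proof of Lemma~\ref{lem:lecam}}\label{app:lecam}
Write $\langle\theta\rangle$ for a unit mass at $\theta$, and let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. For a small constant $\kappa\le1/b$, put
\[
\pi_\pm\triangleq\langle\theta_*\rangle+\kappa\nu_\pm,\qquad
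w_\pm\triangleq\pi_\pm(\Theta)\in[1,2],\qquad
M_\pm\triangleq\frac{w_\pm}{1+w_\pm}.
\]
Then $|M_+-M_-|\ge\kappa|\nu(\Theta)|/9$. Under hypothesis $\pm$, one frequent letter has probability $1-M_\pm$ and parameter $\theta_*$. Each of $n^3$ rare letters has probability $M_\pm/n^3$, and their parameters are drawn independently from $\pi_\pm/w_\pm$. The worst-case risk is at least the risk averaged over this draw. If the frequent letter occurs in $X^n$, then $|M_0-M_\pm|\le n^{-2}$.

Consider an ideal experiment in which a fresh parameter is drawn each time a rare letter is input. It can be coupled with the true experiment until the first time that a rare letter is input twice. Each input produces a block of the frequent letter with probability at least $c_1=(1-P_*(0))/3$. With probability $1-o(1)$, the first $\lceil2n/c_1\rceil$ inputs therefore produce at least $n$ blocks and contain no rare letter twice. So the first $n$ blocks of the two experiments agree with probability $1-o(1)$.

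In the ideal experiment the blocks are i.i.d. Their mean length is bounded, and each has the frequent letter with probability at least $c_1$. With probability $1-o(1)$, the first $\lfloor\sqrt n\rfloor$ blocks have total length at most $n$ and include the frequent letter. Hence $|M_0-M_\pm|\le n^{-2}$ with probability $1-o(1)$.

The letter of a rare block is uniform and independent of its length under both hypotheses. The remaining information in an ideal block has a law proportional to the weights
\[
\omega_\pm(\text{frequent},r)=P_*(r),\qquad
\omega_\pm(\text{rare},r)=\int P_\theta(r)\,d\pi_\pm\ge P_*(r),\qquad r\ge1 .
\]
By \eqref{eq:chi}, the squared Euclidean distance between $\sqrt{\omega_+}$ and $\sqrt{\omega_-}$ is at most $\kappa^2b/n$. Each of these vectors has squared norm at least $1-P_*(0)$. Nonzero vectors satisfy $\big|y/|y|-z/|z|\big|\le2|y-z|/|y|$. So the squared Hellinger distance between the two block laws is at most
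\[
\frac{4\kappa^2b}{(1-P_*(0))\,n}.
\]
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. For small enough $\kappa$, the laws of the first $n$ blocks in the true experiments are thus within total variation distance $1/4+o(1)$.

These blocks determine $X^n$ and its block boundaries. Given an estimator $\widehat M$, test the hypotheses by choosing the closer of $M_+$ and $M_-$. The two error probabilities sum to at least $3/4-o(1)$. So under one of the hypotheses, with probability at least $1/4$,
\[
|\widehat M-M_0|\ge\tfrac12|M_+-M_-|-n^{-2}\ge\tfrac13|M_+-M_-| .
\]
The last step uses $|\nu(\Theta)|\ge1/n$. This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:measure}}\label{app:measure}
Let $k=\lfloor(\log n)/(2\ell)\rfloor$ as before, and let $v_1,\ldots,v_k$ be the zeros of $\tau_k$.

\subsubsection{The case $\sigma>s$}
Take $\lambda=n^{-1/2}\langle u_1\rangle$. Since $u_1<s$, Cauchy's formula gives $|F(u_1)|\le C\|F\|$. Also $\lambda(h)\ge(1-\delta)/\sqrt n$.

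\subsubsection{The case $\sigma<s$}
Take
\[
\lambda=\sum_{j=1}^k\frac{\langle v_j\rangle}{\tau_k'(v_j)} .
\]
Its total variation is bounded by Lemma~\ref{lem:cheb}(a). For a polynomial $F$, the residue theorem and part (b) give
\[
|\lambda(F)|=\Big|\frac1{2\pi i}\oint_{|u|=s}\frac{F(u)}{\tau_k(u)}\,du\Big|
\le\frac{s\|F\|}{\sinh k\ell}\le Cn^{-1/2}\|F\| .
\]
The function $h$ has a pole inside the circle, at $-\sigma$, with residue $\sigma$. Therefore
\[
\Big|\lambda(h)+\frac\sigma{\tau_k(-\sigma)}\Big|
=\Big|\frac1{2\pi i}\oint_{|u|=s}\frac{h(u)}{\tau_k(u)}\,du\Big|\le Cn^{-1/2}.
\]
By part (c), $|\sigma/\tau_k(-\sigma)|\ge cn^{-\gamma/2}$. Since $\gamma<1$, we get $|\lambda(h)|\ge cn^{-\gamma/2}$.

\subsubsection{The case $\sigma=s$}
Take
\[
\lambda=\frac1{\sqrt k}\sum_{j=1}^k\frac{h(v_j)\,\langle v_j\rangle}{\tau_k'(v_j)},\qquad
\Phi\triangleq h\cdot\Big(\frac1{\tau_k}-\frac1{\tau_k(-s)}\Big).
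\]
Again $\lambda$ has bounded total variation. The singularity of $\Phi$ at $-s$ is removable. Its only poles in $|u|\le s$ are the $v_j$, with residues $h(v_j)/\tau_k'(v_j)$. Lemma~\ref{lem:cheb}(b),(d) gives $\|\Phi\|\le C\sqrt k\,e^{-k\ell}$. By Cauchy--Schwarz,
\[
|\lambda(F)|=\frac1{\sqrt k}\,\Big|\frac1{2\pi i}\oint_{|u|=s}F\Phi\,du\Big|\le Cn^{-1/2}\|F\| .
\]

To evaluate $\lambda(h)$, integrate $h^2/\tau_k$ over the larger circle $|u|=s'$. By part (b), the integral is at most $Ce^{-k\ell}$ in absolute value. The residues at the $v_j$ sum to $\sqrt k\,\lambda(h)$. The double pole at $-s$ has residue $-s^2\tau_k'(-s)/\tau_k(-s)^2$, whose absolute value is at least $cke^{-k\ell}$ by parts (b) and (d). Hence, for large $n$,
\[
|\lambda(h)|\ge c\sqrt k\,e^{-k\ell}\ge c\sqrt{(\log n)/n}.
\]
This completes the proof.

\end{document}
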